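\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Z}{\mathbf{Z}}\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bA}{\mathbf{A}}\newcommand{\I}{\mathbf{I}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\bb}{\boldsymbol{b}}\newcommand{\bq}{\boldsymbol{q}}\newcommand{\by}{\boldsymbol{y}}
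\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sp}{\mathcal{S}^d_+}\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\tr}{tr}

\title{A sharp sieving threshold for the global convergence of the inexact proximal DC algorithm for rank constrained least squares semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the inexact proximal difference-of-convex (DC) algorithm with sieving strategy (s-iPDCA) for rank constrained least squares semidefinite programming. Ding, Song and Yu established its global convergence under the restricted isometry property (RIP), for relative errors $\sigma<1/2$. We remove the RIP and determine, for every measurement operator and every right-hand side, how large the relative error may be. To each instance we attach a threshold $\sigma_*\in[0,1]$, the relative residual at infinity of the Tikhonov regularized problem. Errors are allowed in both the subproblem and the subgradient. If $\sigma<\sigma_*$, every run has finite length and converges to a stationary point; neither coercivity nor boundedness of the iterates is assumed. If $\sigma>\sigma_*$, some run tends to infinity. We prove that $\sigma_*=1$ under the RIP, for every instance of the supervised distance preserving projection (including its kernel version, where the RIP always fails), and for almost every operator with any number of measurements. Finally, we compute the threshold for a family of solvable $4\times4$ problems, on which it takes every value in $[0,4/\sqrt{17}]$.
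\end{abstract}

\section{Introduction}\label{sec:1}
Supervised dimension reduction looks for a few features of the data that retain what matters for a response. Given samples $\boldsymbol{x}_1,\dots,\boldsymbol{x}_n\in\R^d$ with responses $\by_1,\dots,\by_n$, the supervised distance preserving projection (SDPP) of Zhu et al.\ \cite{Zhu} solves
\begin{equation}\label{eq:sdpp}
\min_{\bP\in\R^{d\times r}}\ \frac1n\sum_{(i,j)}\left(\|\bP^\top(\boldsymbol{x}_i-\boldsymbol{x}_j)\|^2-\|\by_i-\by_j\|^2\right)^2,
\end{equation}
where the sum runs over pairs of neighbors. In the variable $\U=\bP\bP^\top$, this is a rank constrained least squares semidefinite program (RCLSSDP).

Ding, Song and Yu \cite{DSY} treated the rank constraint by the DC penalty of Gao and Sun \cite{GS}, and proposed the s-iPDCA for the penalized problem. The method solves each convex subproblem approximately, and accepts the trial point only if the error is less than a fraction $\sigma<1/2$ of the proximal step. Their main result \cite[Theorems 2 and 3]{DSY} says that the iterates have finite length and converge to a stationary point. To keep the iterates bounded, they assume the restricted isometry property (RIP). However, the RIP fails for \eqref{eq:sdpp} whenever $d\ge n$, and so does coercivity. This includes every instance of the kernel model used in the experiments of \cite{DSY}.

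Hypotheses of this kind are standard in analyses based on the Kurdyka--\L ojasiewicz (KL) property. Level-boundedness is assumed for the proximal DC algorithm with extrapolation \cite{WCP,LPT}, in the inexact framework of Sun et al.\ \cite{Sun}, and for the inexact Bregman proximal DC algorithm of Yang, Hu and Toh \cite{YHT}. The recent method of He, Liu and Pan \cite{HLP} is also analyzed under boundedness assumptions. Without such assumptions, the general theory gives an alternative: the iterates converge or tend to infinity \cite{ABS,QMLM}. Josz \cite{Josz} obtains convergence of the gradient method from boundedness of the continuous gradient trajectories, a property that Josz and Li \cite{JL} verify for several models. For convex problems the alternative is settled. The proximal point method converges exactly when a minimizer exists \cite{Roc}, and its hybrid extragradient version then tolerates every relative error $\sigma<1$ \cite{SS}. We know of no corresponding criterion for the RCLSSDP. We shall see that here the existence of a minimizer is not enough, and that the answer can depend on $\sigma$.

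This paper makes four contributions. First, we define a threshold $\sigma_*$ from the problem data, and prove that the s-iPDCA converges with finite length and at a polynomial rate whenever $\sigma<\sigma_*$, with no other assumption (Theorem~\ref{thm:conv}). The subgradients may be inexact too. Second, we prove that the threshold is sharp on every instance: if $\sigma>\sigma_*$, some run is unbounded (Theorem~\ref{thm:div}). Third, we show that $\sigma_*=1$ under the RIP, for all SDPP data, and for almost all operators (Theorem~\ref{thm:one}). The first of these three cases already contains the main result of \cite{DSY}, with twice its range of $\sigma$. Fourth, we compute $\sigma_*$ on a family of examples and find intermediate values (Proposition~\ref{prop:ex}).

Several ingredients come from earlier work. The error test has the form introduced by Solodov and Svaiter \cite{SS}, and the auxiliary function $E$ follows Liu, Pong and Takeda \cite{LPT}. Multiplying the objective gap by a power of the norm is an idea from the proof of the gradient conjecture by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. Grandjean \cite{Gra} carried it to unbounded trajectories of exact smooth gradient flows. Points where the gradient is radial form the tangency variety of polynomial optimization \cite{HP}, and $\sigma_*$ measures how nearly this happens at infinity. To our knowledge, the threshold, the inequality \eqref{eq:radial} that links it to the error test, and the resulting convergence criterion are new.

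We use the following notation. $\mathcal{S}^d$ is the space of real symmetric $d\times d$ matrices and $\Sp$ is its positive semidefinite cone. The symbol $\|\cdot\|$ means the Euclidean norm for vectors and the Frobenius norm for matrices. The spectral, nuclear and Ky Fan $r$-norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{(r)}$. A hat denotes normalization, so that $\widehat{\V}=\V/\|\V\|$, and a dot denotes the derivative in $t$.

\section{The rank constrained model and the restricted isometry property}\label{sec:2}
Let $\bA_1,\dots,\bA_p\in\mathcal{S}^d$, $\bb\in\R^p$ and $1\le r<d$ be arbitrary. Put $\cA(\U)=(\ip{\bA_i}{\U})_{i=1}^p$. The RCLSSDP is
\[
\min\Big\{J(\U)=\tfrac1n\|\cA(\U)-\bb\|^2:\ \U\in\Sp,\ \rank(\U)\le r\Big\}.
\]
For a penalty parameter $c>0$, its DC regularization (DCLSSDP) is
\begin{equation}\label{eq:dc}
\min_{\U\in\Sp}\ J_c(\U)=f_1(\U)-f_2(\U),\qquad f_1(\U)=J(\U)+c\tr\U,\quad f_2(\U)=c\|\U\|_{(r)}.
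\end{equation}
Note that $J_c\ge0$ on $\Sp$. As in \cite{DSY}, a point $\U\in\Sp$ is \emph{stationary} if
\[
\nabla f_1(\U)-\W-\bS=0\quad\text{for some }\W\in\partial f_2(\U)\text{ and }\bS\in\Sp\text{ with }\bS\U=0 .
\]
The operator $\cA$ has the $r$-RIP if there is $R_r\in[0,1)$ such that $(1-R_r)\|\U\|^2\le\|\cA(\U)\|^2\le(1+R_r)\|\U\|^2$ for all $\U\in\Sp$ of rank at most $r$.

In the SDPP, each $\bA_i$ is $\boldsymbol{\tau}_i\boldsymbol{\tau}_i^\top$, where $\boldsymbol{\tau}_i$ is a difference of two samples. These differences span a space of dimension at most $n-1$. So if $d\ge n$, some unit vector $\bq$ is orthogonal to all of them. Then $\cA(\bq\bq^\top)=0$ and $J_c(t\bq\bq^\top)=J_c(0)$ for all $t\ge0$, so the $r$-RIP and coercivity both fail. The kernel SDPP replaces the samples by the columns of an $n\times n$ kernel matrix, and thus always has $d=n$.

\section{The s-iPDCA and its sieving threshold}\label{sec:3}
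\subsection{Algorithm framework}
The function $f_2$ is the support function of the compact convex set
\[
\cB=\{\W\in\mathcal{S}^d:\ \|\W\|_2\le c,\ \|\W\|_*\le cr\}.
\]
For $\W\in\cB$, define the subgradient error
\[
e(\U,\W)=f_2(\U)-\ip{\W}{\U}\ge0 .
\]
It vanishes exactly when $\W\in\partial f_2(\U)$. If $\W=c\sum_{i\le r}\bq_i\bq_i^\top$ is built from orthonormal approximate eigenvectors, then $e/c$ is the error in the sum of the $r$ largest eigenvalues.

\begin{algorithm}[s-iPDCA with inexact subgradients]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Fix $\alpha>0$, $\sigma\in(0,1)$, nonnegative tolerances $\epsilon_k\to0$ and $\U^0\in\Sp$. Set $k=0$.
\item[Step 1.] Find $\W^k\in\cB$, $\bDelta^{k+1}\in\mathcal{S}^d$ and a trial point
\begin{equation}\label{eq:sub}
\V^{k+1}=\arg\min_{\U\in\Sp}\ f_1(\U)-\ip{\W^k}{\U}+\frac\alpha2\|\U-\U^k\|^2-\ip{\bDelta^{k+1}}{\U}
\end{equation}
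such that $\mathrm{err}_k:=\big(\|\bDelta^{k+1}\|^2+2\alpha e(\U^k,\W^k)\big)^{1/2}\le\epsilon_{k+1}$.
\item[Step 2.] If
\begin{equation}\label{eq:test}
\mathrm{err}_k<\sigma\alpha\|\V^{k+1}-\U^k\|,
\end{equation}
set $\U^{k+1}=\V^{k+1}$ (serious step). Otherwise set $\U^{k+1}=\U^k$ (null step). Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}

A \emph{run} is any infinite sequence generated in this way, for any choice of initial point, tolerances and errors. The method of \cite{DSY}, without its stopping test, is the case where $e(\U^k,\W^k)=0$ and $\sigma=(1-\kappa)/2$ with $\kappa\in(0,1)$. By convexity, \eqref{eq:sub} holds if and only if $\V^{k+1}\in\Sp$ and
\begin{equation}\label{eq:kkt}
\bS^{k+1}:=\nabla f_1(\V^{k+1})-\W^k+\alpha(\V^{k+1}-\U^k)-\bDelta^{k+1}\in\Sp,\qquad \bS^{k+1}\V^{k+1}=0 .
\end{equation}

\subsection{The sieving threshold}
Call a triple $(\V,\W,\bS)\in\Sp\times\cB\times\Sp$ \emph{complementary} if $\bS\V=0$. For such a triple we always write
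\[
\bG=\nabla f_1(\V)-\W-\bS .
\]

\begin{definition}[Sieving threshold]\label{def:thr}
For $\V\in\Sp\setminus\{0\}$, let
\[
\chi(\V)=\inf\left\{\frac{\big(\|\bG+g\widehat{\V}\|^2+2\alpha e(\V,\W)\big)^{1/2}}{g}:\ g>0,\ (\V,\W,\bS)\text{ complementary}\right\}.
\]
The sieving threshold is
\[
\sigma_*=\liminf_{\V\in\Sp,\ \|\V\|\to\infty}\chi(\V).
\]
\end{definition}

Letting $g\to\infty$ shows that $\chi\le1$, so $\sigma_*\in[0,1]$. With $g=\mu\|\V\|$, the numerator is a stationarity residual for the Tikhonov regularized objective $J_c+\frac\mu2\|\cdot\|^2$, and the denominator is the norm of the gradient of the regularizer. The threshold depends only on the data of \eqref{eq:dc} and on $\alpha$, and this dependence is semialgebraic by the Tarski--Seidenberg theorem.

For $s\in(0,1)$, an \emph{escape sequence of level $s$} is a sequence of tuples $(\V,\W,\bS,g)$, with $(\V,\W,\bS)$ complementary and $g>0$, such that $\|\V\|\to\infty$ and
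\begin{equation}\label{eq:esc}
\|\bG+g\widehat{\V}\|^2+2\alpha e(\V,\W)\le s^2g^2 .
\end{equation}
We suppress the index of the sequence. Such a sequence exists whenever $\sigma_*<s<1$.

\begin{proposition}\label{prop:esc}
Write $t=\|\V\|$, $\Z=\nabla J(\V)$ and $\pi=\ip{c\I-\W}{\V}$.
\begin{enumerate}
\item[(1)] If \eqref{eq:esc} holds with $s<1$, then $\|\bG\|\le2g$, $e(\V,\W)\le g^2/(2\alpha)$, $\pi\ge0$, and
\begin{equation}\label{eq:euler}
\pi+(1-s)gt\le-\ip{\Z}{\V}=\frac{\|\bb\|^2-\|\cA(\V)\|^2}{n}-J(\V).
\end{equation}
\item[(2)] Along an escape sequence, $J(\V)\le\|\bb\|^2/n$ and $g=O(1/t)$. Every accumulation point $\X$ of $\widehat{\V}$ satisfies $\rank(\X)\le r$ and $\cA(\X)=0$.
\item[(3)] If $r=1$ and $\sigma_*<s<1$, there is an escape sequence of level $s$ in which $\W=c\bq\bq^\top$ for a leading unit eigenvector $\bq$ of $\V$.
\end{enumerate}
\end{proposition}
\begin{proof}
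For statement (1), the first two bounds are immediate from \eqref{eq:esc}. Since $\W\in\cB$, we have $\pi\ge c(\tr\V-\|\V\|_{(r)})\ge0$. Moreover, $\ip{\bG}{\V}=\ip{\Z}{\V}+\pi$, while \eqref{eq:esc} gives $\ip{\bG}{\widehat\V}\le-(1-s)g$. This proves the inequality in \eqref{eq:euler}. The equality follows from $\ip{\Z}{\V}=\frac2n\ip{\cA(\V)-\bb}{\cA(\V)}$.

For statement (2), \eqref{eq:euler} gives the bound on $J(\V)$ and shows that $gt$, $\cA(\V)$ and $\pi$ are bounded. Hence $\tr\V-\|\V\|_{(r)}$ is bounded too. Dividing by $t$ gives the claims on $\X$.

For statement (3), take an escape sequence of level $s'\in(\sigma_*,s)$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\V$. Since $\tr\V-\lambda_1$ is bounded, $\lambda_1-\lambda_2\to\infty$. The matrix $\V-(\lambda_1-\lambda_2)\bq\bq^\top$ has spectral norm $\lambda_2$, and $\|\W\|\le\|\W\|_*\le c$. Therefore
\[
e(\V,\W)\ge(\lambda_1-\lambda_2)(c-\bq^\top\W\bq)\ge\frac{\lambda_1-\lambda_2}{2c}\|\W-c\bq\bq^\top\|^2 .
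\]
So $\W-c\bq\bq^\top=o(g)$. Replacing $\W$ by $c\bq\bq^\top$ changes $\bG$ by $o(g)$ and makes $e(\V,\W)$ zero. After finitely many terms are dropped, the new sequence has level $s$.
\end{proof}

\section{Global convergence analysis without the RIP}\label{sec:4}
Let $\cZ$ be the set of tuples $(\U,\V,\W,\bS)$ such that $\U\in\Sp$, the triple $(\V,\W,\bS)$ is complementary, and
\begin{equation}\label{eq:adm}
\|\bG+\alpha\D\|^2+2\alpha e(\U,\W)<\sigma^2\alpha^2\|\D\|^2,\qquad\text{where }\D=\V-\U .
\end{equation}
This set is semialgebraic. By \eqref{eq:kkt}, step $k$ is serious exactly when $(\U^k,\V^{k+1},\W^k,\bS^{k+1})\in\cZ$. On $\cZ$ we have
\begin{equation}\label{eq:basic}
\D\ne0,\qquad\|\bG\|\le2\alpha\|\D\|,\qquad e(\U,\W)\le\frac\alpha2\|\D\|^2 .
\end{equation}
We use the auxiliary function and the constant
\[
E=f_1(\V)-\ip{\W}{\V}=J_c(\V)+e(\V,\W),\qquad\beta=\frac{(1-\sigma^2)\alpha}{2}.
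\]
When $\V\neq0$, we denote the radial components by $G_\parallel=\ip{\bG}{\widehat\V}$ and $D_\parallel=\ip{\D}{\widehat\V}$.

The second part of the next proposition is the only place where the threshold meets the error test. It says that, when $\sigma<\chi(\V)$, an outward step decreases the objective by more than its radial part accounts for.

\begin{proposition}\label{prop:desc}
Every tuple in $\cZ$ has the following properties.
\begin{enumerate}
\item[(1)] $J_c(\V)\le E\le J_c(\U)-\beta\|\D\|^2$.
\item[(2)] If $\V\ne0$ and $D_\parallel>0$, then
\begin{equation}\label{eq:radial}
J_c(\U)-J_c(\V)\ge-G_\parallel D_\parallel+\frac\alpha2\big(\chi(\V)^2-\sigma^2\big)\|\D\|^2 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The convexity of $f_1$ and the relation $\ip{\bS}{\D}=-\ip{\bS}{\U}\le0$ give
\[
J_c(\U)+e(\U,\W)=f_1(\U)-\ip{\W}{\U}\ge E-\ip{\bG+\bS}{\D}\ge E-\ip{\bG}{\D}.
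\]
Insert $-2\alpha\ip{\bG}{\D}=\|\bG\|^2+\alpha^2\|\D\|^2-\|\bG+\alpha\D\|^2$ and use \eqref{eq:adm}. We obtain
\begin{equation}\label{eq:master}
2\alpha\big(J_c(\U)-E\big)\ge\|\bG\|^2+(1-\sigma^2)\alpha^2\|\D\|^2 ,
\end{equation}
which proves statement (1). For statement (2), take $g=\alpha D_\parallel$ in Definition~\ref{def:thr} and expand the square:
\[
\|\bG\|^2+2\alpha e(\V,\W)\ge-2\alpha G_\parallel D_\parallel-\big(1-\chi(\V)^2\big)\alpha^2D_\parallel^2 .
\]
Since $\chi\le1$, we may replace $D_\parallel^2$ by $\|\D\|^2$. Adding the result to \eqref{eq:master} and using $E=J_c(\V)+e(\V,\W)$ gives \eqref{eq:radial}.
\end{proof}

As in \cite{DSY}, we distinguish two cases according to the number of serious steps.

\subsection{Finitely many serious steps}
This case needs only a limiting argument, like that of \cite[Proposition 5]{DSY}.

\begin{proposition}\label{prop:fin}
Consider any run of Algorithm~\ref{alg}.
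\begin{enumerate}
\item[(1)] If $\U^k\to\bar\U$ and $\V^{k+1}\to\bar\U$ along a subsequence, then $\bar\U$ is stationary.
\item[(2)] If there are finitely many serious steps, then $\U^k$ is eventually equal to a stationary point.
\end{enumerate}
\end{proposition}
\begin{proof}
For statement (1), pass to a further subsequence with $\W^k\to\bar\W\in\cB$. Since $\mathrm{err}_k\to0$, we have $\bDelta^{k+1}\to0$ and $e(\bar\U,\bar\W)=0$. Now take the limit in \eqref{eq:kkt}.

For statement (2), we have $\U^k=\bar\U$ for all large $k$, and \eqref{eq:test} fails for these $k$. Thus $\|\V^{k+1}-\bar\U\|\le\epsilon_{k+1}/(\sigma\alpha)\to0$, and statement (1) applies.
\end{proof}

\subsection{Infinitely many serious steps}
The uniformized KL property needs a compact set, so we work instead with semialgebraic curves in $\cZ$. We use two classical facts, semialgebraic choice and Puiseux expansion; see \cite{BCR,DM}.

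\begin{lemma}\label{lem:sa}\leavevmode
\begin{enumerate}
\item[(1)] If a real semialgebraic function $h$ is unbounded above on a semialgebraic set $\mathcal{T}$, there is a semialgebraic curve $z:(t_0,\infty)\to\mathcal{T}$ with $h(z(t))=t$.
\item[(2)] For large $t$, a semialgebraic function of $t$ is either zero or a convergent series in decreasing rational powers of $t$ with a common denominator. The series may be differentiated term by term.
\end{enumerate}
\end{lemma}

In particular, a bounded semialgebraic curve has a limit as $t\to\infty$, its first derivative is $o(1/t)$, and its second derivative is $o(1/t^2)$. A semialgebraic curve with $\|\V(t)\|\to\infty$ can be reparametrized so that $\|\V(t)\|=t$. Then $\dot\V$ and $\widehat\V$ converge to the same limit.

\begin{lemma}\label{lem:chain}
Consider a semialgebraic curve in $\cZ$, defined for large $t$. Put $\omega=(1+\|\V\|)^{1/2}$ and suppose that $\|\D\|=o(\omega)$. Then
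\[
\dot E=\ip{\bG}{\dot\V}+o\big(\omega\|\D\|/t\big).
\]
\end{lemma}
\begin{proof}
Differentiation gives
\[
\dot E=\ip{\bG}{\dot\V}+\ip{\bS}{\dot\V}-\ip{\dot\W}{\D}-\ip{\dot\W}{\U}.
\]
The function $t'\mapsto\ip{\bS(t)}{\V(t')}$ is nonnegative and vanishes at $t'=t$, so the second term is zero. The third is $o(\|\D\|/t)$, because $\W$ is bounded.

For the last term, fix $M>0$ and let $h=Mt\|\D\|/\omega$. For large $t$ we have $0<h\le t/2$. Since $\W(t\pm h)\in\cB$, \eqref{eq:basic} gives
\[
\ip{\W(t\pm h)-\W(t)}{\U(t)}\le e(\U(t),\W(t))\le\frac\alpha2\|\D\|^2 .
\]
Apply Taylor's formula with both signs, and note that $\|\U\|=O(\omega^2)$. This yields
\[
|\ip{\dot\W}{\U}|\le\frac{\alpha\|\D\|^2}{2h}+\frac h2\|\U\|\sup_{t'\ge t/2}\|\ddot\W(t')\|=\Big(\frac{\alpha}{2M}+o(1)\Big)\frac{\omega\|\D\|}{t}.
\]
Since $M$ is arbitrary, the lemma follows.
\end{proof}

For a given $v\in\R$, put
\[
F=J_c-v,\qquad\cZ_v=\{(\U,\V,\W,\bS)\in\cZ:\ F(\V)>0,\ F(\U)\le1\}.
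\]
By Proposition~\ref{prop:desc}, on $\cZ_v$ we have $\|\D\|\le\beta^{-1/2}$ and $0<F(\V)\le E-v<F(\U)$. Statement (2) below is a version, for inexact DC steps, of the Bochnak--\L ojasiewicz inequality at infinity \cite{DG}. Statement (3) takes the place of the KL inequality.

\begin{proposition}\label{prop:loj}
Let $v\in\R$ and $\sigma\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(1)] Along a semialgebraic curve in $\cZ_v$ with $\|\V\|=t$ and $F(\U)\to0$, there are $a,\theta>0$ such that
\[
E-v\sim at^{-\theta},\qquad\frac{E-v}{t}=O(\|\D\|),\qquad-G_\parallel=\theta\,\frac{E-v}{t}+o(\|\D\|).
\]
\item[(2)] There is $C>0$ such that $F(\V)\le C\|\V\|\|\D\|$ for all tuples in $\cZ_v$ with $\|\V\|\ge C$ and $F(\U)\le1/C$.
\item[(3)] There are $\gamma\in(0,\frac12]$ and $\tau_0>0$ such that all tuples in $\cZ_v$ with $F(\V)\le\tau_0$ satisfy
\begin{equation}\label{eq:kl}
\|\V\|+\frac{\|\D\|}{F(\V)}\ge2F(\V)^{-\gamma}.
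\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
For statement (1), the function $E-v$ is positive and tends to zero. By Lemma~\ref{lem:sa}, $E-v\sim at^{-\theta}$ and $\dot E\sim-\theta(E-v)/t$ for some $a,\theta>0$. Lemma~\ref{lem:chain} applies because $\D$ is bounded and $\omega\to\infty$. Together with $\dot\V=\widehat\V+o(1)$ and \eqref{eq:basic}, it gives $\dot E=G_\parallel+o(\|\D\|)=O(\|\D\|)$. The remaining two claims follow.

Suppose that statement (2) fails. Then the function
\[
\min\Big\{\|\V\|,\ \frac1{F(\U)},\ \frac{F(\V)}{\|\V\|\|\D\|}\Big\}
\]
is unbounded on $\cZ_v\cap\{\V\ne0\}$. Select a curve on which it tends to infinity, and reparametrize so that $\|\V\|=t$. On this curve $F(\U)\to0$ and $(E-v)/(t\|\D\|)\to\infty$, contrary to statement (1).

For statement (3), consider the semialgebraic function
\[
m(\tau)=\min\Big\{\frac1\tau,\ \inf\big\{\|\V\|+\|\D\|/\tau:\ (\U,\V,\W,\bS)\in\cZ_v,\ F(\V)=\tau\big\}\Big\},\qquad\tau>0 .
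\]
We claim that $m(\tau)\to\infty$ as $\tau\downarrow0$. Otherwise there is $B$ such that $1/F(\V)$ is unbounded on the subset of $\cZ_v$ where $\|\V\|+\|\D\|/F(\V)\le B$. Select a curve in this subset with $F(\V)=1/t$. On it, $\V$ is bounded and $\|\D\|=O(1/t)$. The functions $e(\cdot,\W)$, $\W\in\cB$, are uniformly Lipschitz, so \eqref{eq:basic} gives $e(\V,\W)=O(1/t)$. Thus $1/t\le E-v=O(1/t)$, and hence $\dot E\sim-at^{-2}$ with $a\ge1$. On the other hand, $\bG=O(1/t)$ and $\dot\V=o(1/t)$, so Lemma~\ref{lem:chain} gives $\dot E=o(t^{-2})$. This contradiction proves the claim.

By Lemma~\ref{lem:sa}, $m(\tau)$ therefore grows like a positive power of $1/\tau$. Any smaller exponent $\gamma\in(0,\frac12]$ gives \eqref{eq:kl}.
\end{proof}

Now consider a run with infinitely many serious steps. Let $\U_l$ be the iterate after $l$ serious steps. By Proposition~\ref{prop:desc}, $J_c(\U_l)$ decreases strictly to a limit $v\ge0$. Put $F_l=J_c(\U_l)-v>0$ and $d_l=\|\U_{l+1}-\U_l\|$, so that
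\begin{equation}\label{eq:dec}
F_l-F_{l+1}\ge\beta d_l^2 .
\end{equation}
For large $l$, the step from $\U_l$ to $\U_{l+1}$ belongs to $\cZ_v$. We next show that, below the threshold, escape to infinity would force $F_l$ to decay faster than every power of $1/\|\U_l\|$.

\begin{proposition}\label{prop:boot}
If $\sigma<\sigma_*$ and $\|\U_l\|\to\infty$, then $\{F_l\|\U_l\|^L\}$ is bounded for every $L>0$.
\end{proposition}
\begin{proof}
We first find one exponent. Put $\delta_l=d_l/\|\U_{l+1}\|$, which tends to zero. For large $l$, Proposition~\ref{prop:loj}(2) and \eqref{eq:dec} give $F_l\ge F_{l+1}(1+\beta\delta_l/C)$. Take a rational $L_0$ with $0<L_0\le\min\{1,\beta/(2C)\}$. Then, for large $l$,
\[
\Big(\frac{\|\U_{l+1}\|}{\|\U_l\|}\Big)^{L_0}\le(1-\delta_l)^{-L_0}\le(1+2\delta_l)^{L_0}\le1+2L_0\delta_l\le\frac{F_l}{F_{l+1}} .
\]
So $F_l\|\U_l\|^{L_0}$ is eventually nonincreasing, and hence bounded.

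Next we improve the exponent by a fixed factor. Fix $s\in(\sigma,\sigma_*)$, put $\eta=\alpha(s^2-\sigma^2)/4$, and choose a rational $\rho$ with $1<\rho\le1+\eta/(2\alpha)$. We have $\chi(\V)\ge s$ when $\|\V\|$ is large, and $|G_\parallel D_\parallel|\le2\alpha\|\D\|^2$ by \eqref{eq:basic}. Hence \eqref{eq:radial} implies
\begin{equation}\label{eq:gain}
F(\U)-F(\V)\ge-\rho\,G_\parallel D_\parallel+\eta\|\D\|^2
\end{equation}
for all tuples in $\cZ$ with $D_\parallel>0$ and $\|\V\|$ large.

Suppose that $F_l\|\U_l\|^L\le B$ for all $l$, where $L>0$ is rational. Let $\mathcal{T}$ be the semialgebraic set of tuples in $\cZ_v$ with
\begin{equation}\label{eq:bad}
F(\U)\|\U\|^L\le B\qquad\text{and}\qquad F(\V)\|\V\|^{\rho L}>F(\U)\|\U\|^{\rho L}.
\end{equation}
We claim that $\|\V\|$ is bounded on $\mathcal{T}$. If not, select a curve in $\mathcal{T}$ with $\|\V\|=t$. Since $\D$ is bounded, $\|\U\|\sim t$ and $E-v\le F(\U)=O(t^{-L})$. So Proposition~\ref{prop:loj}(1) applies, with $\theta\ge L$. Since $F(\V)<F(\U)$, \eqref{eq:bad} gives
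\[
t>\|\U\|\ge\ip{\U}{\widehat\V}=t-D_\parallel ,
\]
so $D_\parallel>0$. Inserting Proposition~\ref{prop:loj}(1) into \eqref{eq:gain}, and using $\theta\ge L$ and $E-v\ge F(\V)$, we get
\[
F(\U)-F(\V)\ge\rho L\,F(\V)\frac{D_\parallel}{t}+(\eta-o(1))\|\D\|^2 .
\]
But the second inequality in \eqref{eq:bad}, together with $F(\V)\le1$, gives
\[
F(\U)-F(\V)<F(\V)\Big[\Big(1-\frac{D_\parallel}{t}\Big)^{-\rho L}-1\Big]=\rho L\,F(\V)\frac{D_\parallel}{t}+O\Big(\frac{\|\D\|^2}{t^2}\Big).
\]
These two estimates are incompatible for large $t$, which proves the claim.

Since $\|\U_l\|\to\infty$, only finitely many steps of the run lie in $\mathcal{T}$. Thus $F_l\|\U_l\|^{\rho L}$ is eventually nonincreasing, and hence bounded. By induction the conclusion holds for every exponent $\rho^jL_0$. As $\rho^jL_0\to\infty$, it holds for every $L>0$.
\end{proof}

\begin{theorem}[Global convergence below the threshold]\label{thm:conv}
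Let $\cA$, $\bb$, $r$, $c$ and $\alpha$ be arbitrary, and let $\sigma<\sigma_*$. Then every run of Algorithm~\ref{alg} converges to a stationary point $\U^*$ of \eqref{eq:dc}, and
\[
\sum_{k=0}^\infty\|\U^{k+1}-\U^k\|<\infty .
\]
If there are infinitely many serious steps, then $\|\U_l-\U^*\|=O(l^{-\gamma})$ for some $\gamma>0$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:fin}, we may assume that there are infinitely many serious steps. Take $\gamma$ and $\tau_0$ from Proposition~\ref{prop:loj}(3). There are infinitely many indices $K$ with
\begin{equation}\label{eq:K}
\|\U_K\|+2\le F_K^{-\gamma}.
\end{equation}
Indeed, if $\{\U_l\}$ has a bounded subsequence, this follows from $F_l\to0$. Otherwise $\|\U_l\|\to\infty$, and it follows from Proposition~\ref{prop:boot} with $L=2/\gamma$.

The rest is a trapping argument of the usual KL type \cite{ABS}. Put
\[
C_0=\max\Big\{\frac{2}{\gamma\beta},\ \frac{1}{\sqrt\beta\,(1-2^{-\gamma})}\Big\}.
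\]
Whenever $F_l\le1$, we have the implication
\begin{equation}\label{eq:tele}
d_l\ge F_{l+1}^{1-\gamma}\quad\Longrightarrow\quad d_l\le C_0\big(F_l^\gamma-F_{l+1}^\gamma\big).
\end{equation}
To see this, suppose first that $F_{l+1}\ge F_l/2$. Then concavity and \eqref{eq:dec} give $F_l^\gamma-F_{l+1}^\gamma\ge\gamma\beta F_l^{\gamma-1}d_l^2\ge\gamma\beta d_l/2$. If instead $F_{l+1}<F_l/2$, then $\sqrt\beta\,d_l\le F_l^{1/2}\le F_l^\gamma\le(F_l^\gamma-F_{l+1}^\gamma)/(1-2^{-\gamma})$.

Choose $K$ satisfying \eqref{eq:K} and so large that $F_K\le\min\{1,\beta,\tau_0\}$ and $C_0F_K^\gamma\le1$. We show by induction that both inequalities in \eqref{eq:tele} hold for all $l\ge K$. If they hold for the indices $K,\dots,l-1$, then $\|\U_l-\U_K\|\le C_0F_K^\gamma\le1$. Also $d_l\le1$ by \eqref{eq:dec}. Hence
\[
\|\U_{l+1}\|\le\|\U_K\|+2\le F_K^{-\gamma}\le F_{l+1}^{-\gamma}.
\]
Now \eqref{eq:kl} gives $d_l\ge F_{l+1}^{1-\gamma}$, which completes the induction.

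Summation gives $\sum_{i\ge l}d_i\le C_0F_l^\gamma$ for $l\ge K$. Null steps add no length, so $\{\U^k\}$ has finite length and converges. Its limit is stationary by Proposition~\ref{prop:fin}(1), applied along the serious steps. Finally, $F_{l+1}\le F_{l+1}^{1-\gamma}\le d_l$ for $l\ge K$. The decreasing sequence $\{F_l\}$ is therefore summable, so $F_l=O(1/l)$ and $\|\U_l-\U^*\|\le C_0F_l^\gamma=O(l^{-\gamma})$.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}[Divergence above the threshold]\label{thm:div}
Let $\cA$, $\bb$, $r$, $c$ and $\alpha$ be arbitrary, and let $\sigma_*<\sigma<1$. Then Algorithm~\ref{alg} has a run, with nonincreasing tolerances, in which every step is serious and $\|\U^k\|\to\infty$. If $r=1$, the run can be chosen with exact subgradients $\W^k\in\partial f_2(\U^k)$.
\end{theorem}
\begin{proof}
Fix $s\in(\sigma_*,\sigma)$. The tuples $(\V,\W,\bS,g)$ with $(\V,\W,\bS)$ complementary, $\V\neq0$, $g>0$ and \eqref{eq:esc} form a semialgebraic set on which $\|\V\|$ is unbounded. If $r=1$, this remains true under the further requirement $e(\V,\W)=0$, by Proposition~\ref{prop:esc}(3). Select a curve in this set with $\|\V(t)\|=t$, smooth on $[t_0,\infty)$. Let $\X$ be the common limit of $\widehat\V$ and $\dot\V$, and put $\bR=\bG+g\widehat\V$. The bounded semialgebraic functions $\|\bR\|^2/g^2$ and $2\alpha e(\V,\W)/g^2$ have limits $a_1$ and $a_2$, with $a_1+a_2\le s^2$.

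Define $g_k=g(t_k)$ and $t_{k+1}=t_k+g_k/\alpha$. Since $g$ is continuous and positive, $t_k\to\infty$. By Proposition~\ref{prop:esc}(2), $g_k\to0$. Thus $t_{k+1}/t_k\to1$, and $g_{k+1}/g_k\to1$ by Lemma~\ref{lem:sa}. Set
\[
\U^k=\V(t_k),\qquad\W^k=\W(t_k),\qquad\V^{k+1}=\V(t_{k+1}).
\]
Since $\dot\V\to\X$ and $\dot\W\to0$, we have
\[
\alpha(\V^{k+1}-\U^k)=g_k(\X+o(1)),\qquad\W^{k+1}-\W^k=o(g_k).
\]
Condition \eqref{eq:kkt} holds with $\bS^{k+1}=\bS(t_{k+1})$ and
\[
\bDelta^{k+1}=\bG(t_{k+1})+\W^{k+1}-\W^k+\alpha(\V^{k+1}-\U^k)=\bR(t_{k+1})+o(g_k).
\]
Consequently $\mathrm{err}_k\to0$ and
\[
\frac{\mathrm{err}_k^2}{\alpha^2\|\V^{k+1}-\U^k\|^2}\longrightarrow a_1+a_2\le s^2<\sigma^2 .
\]
After finitely many terms are dropped, every step passes the test \eqref{eq:test}. Taking $\epsilon_{k+1}=\sup_{j\ge k}\mathrm{err}_j$ gives the required run.
\end{proof}

\subsection{Operators with threshold one}
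We now give a condition on $\cA$ alone under which every $\sigma<1$ is allowed. Let $\mathcal{L}=\operatorname{span}\{\bA_1,\dots,\bA_p\}$, the range of the adjoint $\cA^*$.
\begin{quote}
\textbf{Condition (C).} For every nonzero $\X\in\Sp$ with $\rank(\X)\le r$ and $\cA(\X)=0$, the linear map $\Z\mapsto\Z\X$ on $\mathcal{L}$ is either zero or injective.
\end{quote}

\begin{theorem}\label{thm:one}
Under Condition (C), $\sigma_*=1$ for all $\bb$, $c$ and $\alpha$. Hence the conclusions of Theorem~\ref{thm:conv} hold for every $\sigma\in(0,1)$. Condition (C) holds in each of the following cases.
\begin{enumerate}
\item[(1)] $\cA$ has the $r$-RIP.
\item[(2)] All $\bA_i$ are positive semidefinite. This covers every SDPP and kernel SDPP instance.
\item[(3)] $(\bA_1,\dots,\bA_p)$ lies outside a closed set of measure zero in $(\mathcal{S}^d)^p$. Here $d$, $r$ and $p$ are arbitrary, and the set depends only on them.
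\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\sigma_*<s<1$, and take an escape sequence of level $s$ with $\widehat\V\to\X$. We use the notation $t,\Z,\pi$ of Proposition~\ref{prop:esc}. By that proposition, Condition (C) applies to $\X$. Note also that $\Z\in\mathcal{L}$.

We first show that $\W$ and $\V$ almost commute. For a skew-symmetric $\bK$ with $\|\bK\|=1$, let $\phi(h)=\ip{\exp(h\bK)\W\exp(-h\bK)}{\V}$. The set $\cB$ is invariant under orthogonal conjugation, so $\phi(h)\le\phi(0)+e(\V,\W)$ for all real $h$. Moreover, $|\phi''|\le4\|\W\|t$. Taylor's formula then gives $\phi'(0)^2\le8\|\W\|\,t\,e(\V,\W)$. Since $\phi'(0)=\tr(\bK(\W\V-\V\W))$ and $\W\V-\V\W$ is skew-symmetric, it follows that
\[
\|\W\V-\V\W\|=O(g\sqrt t).
\]
Put $\bM=c\I-\W\in\Sp$ and $\bN=\bM^{1/2}\V\bM^{1/2}\in\Sp$, so that $\|\bN\|\le\tr\bN=\pi$. In an eigenbasis of $\bM$, with eigenvalues $m_i\ge0$, the matrix $\bM\V-\bN$ has entries $(m_i-\sqrt{m_im_j})V_{ij}$. As $|m_i-\sqrt{m_im_j}|\le|m_i-m_j|$, we get $\|\bM\V-\bN\|\le\|\bM\V-\V\bM\|=O(g\sqrt t)$. Since $\bG=\Z+\bM-\bS$ and $\bS\V=0$, we conclude that
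\begin{equation}\label{eq:GV}
\bG\widehat\V=\Z\widehat\V+\bN/t+o(g).
\end{equation}

Suppose that the map in Condition (C) is zero. Let $\bP$ be the orthogonal projector onto the range of $\X$. Then $\bP\Z=0$, and \eqref{eq:GV} gives
\[
\tr(\bP\bG\widehat\V)=\ip{\bP}{\bN}/t+o(g)\ge-o(g).
\]
But $\widehat\V\bP-\widehat\V\to0$ and $\|\bG\|\le2g$. So $\tr(\bP\bG\widehat\V)=\ip{\bG}{\widehat\V}+o(g)\le-(1-s)g+o(g)$, a contradiction.

Suppose that the map is injective. Since $\widehat\V\to\X$, we have $\|\Z\|=O(\|\Z\widehat\V\|)$, and this is $O(g+\pi/t)$ by \eqref{eq:GV}. Write $\Z=\cA^*(\by)$ with $\by$ of least norm, so that $\|\by\|=O(\|\Z\|)$. Since $\cA(\V)$ is bounded, \eqref{eq:euler} gives
\[
(1-s)(\pi+gt)\le-\ip{\by}{\cA(\V)}=O\Big(\frac{\pi+gt}{t}\Big).
\]
This is impossible for large $t$, because $\pi+gt>0$. Thus $\sigma_*=1$.

It remains to verify the three cases. In case (1), no matrix $\X$ as in Condition (C) exists. In case (2), $\ip{\bA_i}{\X}=0$ implies $\bA_i\X=0$, so the map is zero.

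For case (3), let $\mathcal{E}$ be the set of operators for which $\cA(\X)=0$ and $\cA^*(\by)\X=0$ for some unit vector $\by$ and some $\X\in\Sp$ with $\|\X\|=1$ and $\rank(\X)\le r$. It is closed by compactness, and Condition (C) holds outside it. For $1\le j\le r$, let $\mathcal{M}_j$ be the manifold of matrices of rank $j$ in $\Sp$. The map $(\X,\cA)\mapsto\cA(\X)$ on $\mathcal{M}_j\times(\mathcal{S}^d)^p$ is a submersion, because $\X\ne0$. By the parametric Sard theorem, for almost every $\cA$ the origin is a regular value of all the restrictions $\cA|_{\mathcal{M}_j}$. The tangent vectors of $\mathcal{M}_j$ at $\X$ have the form $\bK\X+\X\bK^\top$ with $\bK\in\R^{d\times d}$. If $\cA^*(\by)\X=0$, then $\by$ is orthogonal to their images under $\cA$, which forces $\by=0$ at a regular point. Hence $\mathcal{E}$ has measure zero.
\end{proof}

\section{Examples with an explicit threshold}\label{sec:5}
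In this section we show that thresholds strictly between $0$ and $1$ occur. Let $d=4$, $r=n=1$, $c\ge8$, $\alpha>0$ and $a\in[0,3]$. For $\xi=(u,w,x,y)\in\R^4$, write $m=y+ax$. Define $\cA$ and $\bb$ by
\[
\cA(\xi\xi^\top)=(ux,\ wx-um,\ w^2),\qquad\bb=(1,0,-1).
\]
The third measurement shows that $J_c\ge1$ on $\Sp$. This value is attained at $\xi\xi^\top$ for $\xi=(1,0,1,-a)$, so each of these problems has a global minimizer of rank one.

\begin{proposition}\label{prop:ex}
Let $T=\max\{0,\ 2\sqrt{2a^2+2}-3a\}$. Then $\sigma_*^2=2T^2/(1+2T^2)$.
\end{proposition}
\begin{proof}
We begin with some formulas at a point $\V=\xi\xi^\top\neq0$, where $t=\|\V\|=\|\xi\|^2$. Put $h_1=ux-1$, $h_2=wx-um$ and $\Z=\nabla J(\V)$. The vector $\zeta=\Z\xi$ is half the gradient of $h_1^2+h_2^2+(w^2+1)^2$, that is,
\begin{equation}\label{eq:zeta}
\zeta=\big(h_1x-h_2m,\ \ h_2x+2w(w^2+1),\ \ h_1u+h_2(w-au),\ \ -h_2u\big).
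\end{equation}
For the linear vector fields $k_1(\xi)=(-u,0,x,2y+ax)$ and $k_2(\xi)=(u,w,-x,-y)$, substitution gives
\begin{equation}\label{eq:sym}
\ip{\zeta}{k_1(\xi)}=h_2^2,\qquad\ip{\zeta}{k_2(\xi)}=2w^2(w^2+1).
\end{equation}
Let $\W=c\hat\xi\hat\xi^\top$, $\bP=\I-\hat\xi\hat\xi^\top$ and $g>0$. Put $z=\zeta/(g\sqrt t)$, $z_\parallel=\ip{z}{\hat\xi}$ and $z_\perp=\bP z$. For every $\bS$ that makes the triple complementary, we have $\bG\hat\xi=gz$. Therefore
\begin{equation}\label{eq:ratio}
\|\bG+g\widehat\V\|^2/g^2\ge(1+z_\parallel)^2+2\|z_\perp\|^2,
\end{equation}
with equality if $\bP\bG\bP=0$. We also use the elementary identity
\begin{equation}\label{eq:T}
T=\min_{\nu\ne0}\Big|2\nu-3a+\frac{a^2+1}{\nu}\Big|,
\end{equation}
in which the minimum is attained at some $\nu>0$.

\emph{Upper bound.} Fix such a $\nu$, put $y=(\nu-a)x$, and let $x\to+\infty$. Choose $(u,w)$ to minimize $J(\xi\xi^\top)$, which is coercive in these two variables. Comparison with $(u,w)=(1/x,\nu/x)$ shows that $h_1,h_2,w\to0$. Hence $ux\to1$ and $wx\to\nu$. The first two entries of \eqref{eq:zeta} vanish, so $h_1=\nu h_2$ and $h_2\sim-2\nu/x^2$. Thus
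\[
\zeta=-\frac{2\nu}{x^3}\big((0,0,2\nu-a,-1)+o(1)\big),\qquad\frac{\xi}{x}\to(0,0,1,\nu-a).
\]
It follows that $z_\parallel<0$ for large $x$, and that
\[
\frac{\|z_\perp\|}{|z_\parallel|}\to\frac{|(2\nu-a)(\nu-a)+1|}{\nu}=T .
\]
Since $\Z\to2\bA_3\in\mathcal{S}^4_+$, the matrix $\bS=\bP(\Z+c\I)\bP$ is positive semidefinite for large $x$. It gives equality in \eqref{eq:ratio}. Choosing $g$ so that $z_\parallel=-1/(1+2T^2)$, we obtain $\sigma_*^2\le2T^2/(1+2T^2)<1$.

\emph{Lower bound.} Let $\sigma_*<s<1$, and take an escape sequence as in Proposition~\ref{prop:esc}(3). Since $J(\V)\le2$ and $\sum_i\|\bA_i\|^2\le7$, we have $\|\Z\|\le2\sqrt{14}<c$. Also $\bG\to0$. So $\bS=\Z+c(\I-\bq\bq^\top)-\bG$ is eventually positive definite on $\bq^\perp$. As $\bS\V=0$, this forces $\V=\xi\xi^\top$, and the formulas above apply.

Pass to a subsequence with $\hat\xi\to\bar\xi=(\bar u,\bar w,\bar x,\bar y)$ and $z\to\bar z$. By \eqref{eq:ratio},
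\begin{equation}\label{eq:lim}
(1+\bar z_\parallel)^2+2\|\bar z_\perp\|^2\le s^2,\qquad\text{so that}\quad\bar z_\parallel=\ip{\bar z}{\bar\xi}<0 .
\end{equation}
By \eqref{eq:sym}, $\ip{\bar z}{k_i(\bar\xi)}\ge0$ for $i=1,2$. Since $\cA(\bar\xi\bar\xi^\top)=0$, we have $\bar w=\bar u\bar x=\bar u\bar y=0$. If $\bar u\ne0$, then $k_2(\bar\xi)=\bar\xi$. If $\bar u=\bar x=0$, then $k_1(\bar\xi)=2\bar\xi$. Both cases contradict \eqref{eq:lim}, so $\bar u=0$ and $\bar x\ne0$.

The second identity in \eqref{eq:sym} gives $w^2=O(gt)$, and $gt$ is bounded. The second entry of \eqref{eq:zeta} is $O(g\sqrt t)$, and $|x|\sim|\bar x|\sqrt t$. Hence $h_2=O(\sqrt g)$. Dividing the first identity in \eqref{eq:sym} by $gt$ now gives $\ip{\bar z}{k_1(\bar\xi)}=0$.

The nonzero vector $k_1(\bar\xi)$ has component $\bar x^2+a\bar x\bar y+2\bar y^2$ along $\bar\xi$, and its orthogonal component has length $|\bar x(\bar y+a\bar x)|$. This length is not zero, since otherwise $\bar z_\parallel=0$. With $\nu=\bar y/\bar x+a$, the orthogonality and \eqref{eq:T} give
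\[
\frac{\|\bar z_\perp\|}{|\bar z_\parallel|}\ge\frac{|\bar x^2+a\bar x\bar y+2\bar y^2|}{|\bar x(\bar y+a\bar x)|}=\Big|2\nu-3a+\frac{a^2+1}{\nu}\Big|\ge T .
\]
By \eqref{eq:lim}, $s^2\ge(1+\bar z_\parallel)^2+2T^2\bar z_\parallel^2\ge2T^2/(1+2T^2)$. Letting $s\downarrow\sigma_*$ finishes the proof.
\end{proof}

As $a$ goes from $0$ to $2\sqrt2$, the threshold takes every value from $4/\sqrt{17}$ down to $0$. Since $r=1$, Theorems~\ref{thm:conv} and~\ref{thm:div} both apply to the method of \cite{DSY} with its exact subgradients. For example, $a=2$ gives $\sigma_*\approx0.417$. On this instance, every run of that method converges if $\kappa>1-2\sigma_*$, and some run tends to infinity if $\kappa<1-2\sigma_*$. For $a\in[2\sqrt2,3]$, there are unbounded runs for every $\kappa\in(0,1)$, although a global minimizer exists.

\section{Conclusion}\label{sec:6}
We have replaced the RIP in the convergence theorem for the s-iPDCA by the condition $\sigma<\sigma_*$, and shown that some run diverges as soon as $\sigma>\sigma_*$. The threshold equals one for all SDPP data and for almost all operators. In these cases the method converges from every initial point and for every $\sigma<1$, even when the objective is not coercive. The examples show that in general the sieving parameter itself can decide between convergence and divergence.

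Two questions are not settled here. The first is the boundary case $\sigma=\sigma_*$. The second concerns runs restricted to exact subgradients when $r\ge2$. Theorem~\ref{thm:conv} covers them, but the divergent run of Theorem~\ref{thm:div} may use inexact subgradients, so their own threshold could exceed $\sigma_*$.

\end{document}
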